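# A Short Proof of the Eigenvalue Bounds for Constraint Preconditioners in Multiplicative Half-Quadratic Image Restoration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton method for multiplicative half-quadratic image restoration leads to linear systems of block two-by-two form. Bai, Huang, Ng and Yang bounded the eigenvalues obtained with two constraint preconditioners for these systems, assuming conditions that make the coefficient matrix positive definite and that no difference entering the regularization term vanishes. We give a short, self-contained proof of their theorem under the same hypotheses. One block row operation yields one scalar equation for each remaining eigenvalue, and all four bounds are read off from it. For the zero leading block, where the preconditioner is nonsingular exactly when the difference matrix has full column rank, we recover their interval. For the positive definite leading block, with their restriction on its parameter, we obtain an interval contained in theirs.

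**AMS subject classifications:** 65F08, 65F10, 15A42

**Key words:** Image restoration, multiplicative half-quadratic regularization, constraint preconditioner, eigenvalue bounds, weighted average.

## 1. Introduction

An edge-preserving restoration of an image $\mathbf{x}\in\mathbb{R}^p$ from blurred and noisy data $\mathbf{b}\in\mathbb{R}^q$ can be obtained by minimizing

$$\mathbf{J}(\mathbf{x})=\|\mathbf{Ax}-\mathbf{b}\|_2^2+\beta\sum_{i=1}^r\phi(\mathbf{g}_i^T\mathbf{x}),\qquad \beta>0.$$

Here $\mathbf{A}\in\mathbb{R}^{q\times p}$ models the blur, $\phi$ is a potential function, and the $\mathbf{g}_i^T$ are the rows of a matrix $\mathbf{G}\in\mathbb{R}^{r\times p}$, usually a difference matrix. It is assumed that

$$\ker(\mathbf{A}^T\mathbf{A})\cap\ker(\mathbf{G}^T\mathbf{G})=\{\mathbf{0}\}.\tag{1.1}$$

The multiplicative half-quadratic technique [7,10] introduces a dual potential $\psi$ and a variable $\mathbf{z}\in\mathbb{R}^r$, and replaces each term $\phi(\mathbf{g}_i^T\mathbf{x})$ by $\frac12z_i(\mathbf{g}_i^T\mathbf{x})^2+\psi(z_i)$. For the Newton equations of the resulting problem, Bai, Huang, Ng and Yang [2] studied the coefficient matrix and the constraint preconditioner

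$$\mathbf{H}=\begin{bmatrix}\mathbf{H}_{11}&\mathbf{H}_{12}\\ \mathbf{H}_{21}&\mathbf{H}_{22}\end{bmatrix},\qquad
\mathbf{M}=\begin{bmatrix}\mathbf{M}_{11}&\mathbf{H}_{12}\\ \mathbf{H}_{21}&\mathbf{H}_{22}\end{bmatrix},\tag{1.2}$$

where, with $\omega_i=\mathbf{g}_i^T\mathbf{x}$ and $\gamma_i=\psi''(z_i)$,

$$\begin{cases}
\mathbf{H}_{11}=2\mathbf{A}^T\mathbf{A}+\beta\mathbf{G}^T\operatorname{diag}(z_i)\,\mathbf{G},\\
\mathbf{H}_{21}=\mathbf{H}_{12}^T=\beta\operatorname{diag}(\omega_i)\,\mathbf{G},\\
\mathbf{H}_{22}=\frac{\beta}{2}\operatorname{diag}(\gamma_i).
\end{cases}\tag{1.3}$$

We keep the scaling of $\mathbf{H}_{22}$ used in [2]. Direct differentiation gives twice this block. That version is covered too, by taking $\gamma_i=2\psi''(z_i)$ throughout, since our proofs treat the $\gamma_i$ only as positive numbers.

The main result of [2], its Theorem 3.2, locates the eigenvalues of $\mathbf{M}^{-1}\mathbf{H}$ for two choices of $\mathbf{M}_{11}$. Besides (1.1), it assumes $\psi''>0$, $\omega_i\ne0$ and $z_i\gamma_i>2\omega_i^2$. We use these hypotheses in the form

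$$\gamma_i>0\quad\text{and}\quad 0<d_i<z_i,\qquad\text{where } d_i:=2\omega_i^2/\gamma_i,\quad 1\le i\le r.\tag{1.4}$$

The proof in [2] is the only one of this theorem that we know; the related paper [1] concerns a different preconditioner. That proof first factorizes and inverts $\mathbf{M}$ and computes $\mathbf{M}^{-1}\mathbf{H}$. It then symmetrizes the two cases separately by matrix square roots and applies the variational characterization of the extreme eigenvalues. In the second case it also splits the Rayleigh quotient into two factors. Six suprema and infima have to be estimated in all.

In this paper we replace the first stage by a row operation, and the whole second stage by the scalar equation (3.3), which serves both cases. The point is to scale an eigenvector so that its data term and its regularization term add up to one. The quadratic forms then become weighted averages, and an average lies between the smallest and the largest of its terms. As nothing is split, the bounds in the second case also improve.

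The tools themselves are known. The reduction to a smaller matrix pencil is standard for constraint preconditioners: see Keller, Gould and Wathen [8] for a zero $(2,2)$ block, and [4,5,6] for a nonzero one. It is also the first stage of [2]. Turning an eigenvalue equation into a scalar equation between Rayleigh quotients is common in saddle-point analysis, e.g., [3], and termwise comparison of coefficients is familiar from finite element preconditioning, e.g., [9]. Our contribution is the shorter derivation and the tighter intervals. None of the cited results is used in the proofs.

Section 2 gives the reduction, and Section 3 proves the bounds. A small example is computed in Section 4, and Section 5 concludes the paper.

## 2. The constraint preconditioner

Put

$$\mathbf{C}=\mathbf{H}_{12}\mathbf{H}_{22}^{-1}\mathbf{H}_{21}=\beta\mathbf{G}^T\operatorname{diag}(d_i)\,\mathbf{G},\qquad
\mathbf{S}=\mathbf{M}_{11}-\mathbf{C},\qquad \mathbf{N}=\mathbf{M}_{11}-\mathbf{H}_{11}.$$

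Block elimination gives $\det\mathbf{M}=\det\mathbf{H}_{22}\det\mathbf{S}$, so $\mathbf{M}$ is nonsingular exactly when $\mathbf{S}$ is. The next statement is the eigenvalue part of [2, Theorem 2.2], which we prove directly.

**Theorem 2.1.** *Let $\mathbf{H}$ and $\mathbf{M}$ be given by* (1.2)–(1.3), *with all $\gamma_i>0$ and $\mathbf{M}$ nonsingular. Counted with algebraic multiplicity, $r$ eigenvalues of $\mathbf{M}^{-1}\mathbf{H}$ equal $1$, and the other $p$ are the numbers $1-\theta$ with $\det(\theta\mathbf{S}-\mathbf{N})=0$.*

*Proof.* Subtracting $\mathbf{H}_{12}\mathbf{H}_{22}^{-1}$ times the second block row from the first transforms

$$\mathbf{H}-(1-\theta)\mathbf{M}=\begin{bmatrix}\theta\mathbf{M}_{11}-\mathbf{N}&\theta\mathbf{H}_{12}\\ \theta\mathbf{H}_{21}&\theta\mathbf{H}_{22}\end{bmatrix}
\quad\text{into}\quad
\begin{bmatrix}\theta\mathbf{S}-\mathbf{N}&\mathbf{0}\\ \theta\mathbf{H}_{21}&\theta\mathbf{H}_{22}\end{bmatrix}.\tag{2.1}$$

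Hence $\det(\mathbf{H}-(1-\theta)\mathbf{M})=\theta^r\det\mathbf{H}_{22}\,\det(\theta\mathbf{S}-\mathbf{N})$. □

The two matrices in (2.1) have the same kernel, so the eigenvectors $(\mathbf{u},\mathbf{v})$ described in [2] can be read off as well. For $\theta=0$ the only condition is $\mathbf{Nu}=\mathbf{0}$. For $\theta\ne0$ the conditions are $\mathbf{Nu}=\theta\mathbf{Su}$ and $\mathbf{v}=-\mathbf{H}_{22}^{-1}\mathbf{H}_{21}\mathbf{u}$.

## 3. Two choices of the leading block

Assume (1.1) and (1.4). Let $\zeta_{\min},\zeta_{\max}$ be the smallest and largest of the $z_i$, and let $d_{\min},d_{\max}$ be those of the $d_i$. Let $\sigma_{\min}^2,\sigma_{\max}^2\in[0,1]$ be the minimum and maximum of

$$\frac{\beta\|\mathbf{Gu}\|_2^2}{2\|\mathbf{Au}\|_2^2+\beta\|\mathbf{Gu}\|_2^2},\qquad \mathbf{u}\ne\mathbf{0}.\tag{3.1}$$

The denominator is positive by (1.1). Allowing complex $\mathbf{u}$ changes neither this fact nor the extreme values, since each squared norm is the sum of those for $\operatorname{Re}\mathbf{u}$ and $\operatorname{Im}\mathbf{u}$.

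The choices considered in [2] are

(a) $\mathbf{M}_{11}=\mathbf{0}$;

(b) $\mathbf{M}_{11}=2\mathbf{A}^T\mathbf{A}+\beta\tau\mathbf{G}^T\mathbf{G}$, with $\tau\ge\zeta_{\max}$.

In Case (a), $\mathbf{S}=-\beta\mathbf{G}^T\operatorname{diag}(d_i)\,\mathbf{G}$. Thus $\mathbf{M}^{-1}$ exists exactly when $\mathbf{G}$ has full column rank, that is, when $\sigma_{\min}>0$. This condition is implicit in [2], whose statement involves both $\mathbf{M}^{-1}$ and $1/\sigma_{\min}^2$.

In Case (b), (1.4) gives $\tau>d_{\max}$, so the further requirement $\tau\ge d_{\max}$ of [2] is automatic. Moreover, $\mathbf{S}=2\mathbf{A}^T\mathbf{A}+\beta\mathbf{G}^T\operatorname{diag}(\tau-d_i)\,\mathbf{G}$ is positive definite by (1.1), so $\mathbf{M}^{-1}$ always exists.

We can now state and prove the main theorem.

**Theorem 3.1.** *Let $\mathbf{H}$ and $\mathbf{M}$ be given by* (1.2)–(1.3), *let* (1.1) *and* (1.4) *hold, and let $\mathbf{M}$ be nonsingular. Then $r$ eigenvalues of $\mathbf{M}^{-1}\mathbf{H}$ equal $1$. The other $p$ are located as follows.*

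(a) *If $\mathbf{M}_{11}=\mathbf{0}$, they lie in*

$$\left[1-\frac{1}{\delta_{\min}\sigma_{\min}^2},\ 1-\frac{1}{\delta_{\max}\sigma_{\max}^2}\right],\quad\textit{where}\quad
\delta_{\min}=\frac{d_{\min}}{\max\{1,\zeta_{\max}\}},\quad
\delta_{\max}=\frac{d_{\max}}{\min\{1,\zeta_{\min}\}}.$$

(b) *If $\mathbf{M}_{11}=2\mathbf{A}^T\mathbf{A}+\beta\tau\mathbf{G}^T\mathbf{G}$ with $\tau\ge\zeta_{\max}$, they lie in $[1-\rho_{\max},\,1-\rho_{\min}]$, where*

$$\rho_{\min}=\frac{(\tau-\zeta_{\max})\sigma_{\min}^2}{\max\{1,\tau-d_{\min}\}},\qquad
\rho_{\max}=\frac{(\tau-\zeta_{\min})\sigma_{\max}^2}{\min\{1,\tau-d_{\max}\}}.$$

*Proof.* By Theorem 2.1, $r$ eigenvalues equal $1$, and each of the others is $1-\theta$, where $\mathbf{Nu}=\theta\mathbf{Su}$ for some nonzero $\mathbf{u}\in\mathbb{C}^p$. Scale $\mathbf{u}$ so that the denominator in (3.1) is $1$. Then

$$s:=\beta\|\mathbf{Gu}\|_2^2\in[\sigma_{\min}^2,\sigma_{\max}^2],\qquad 2\|\mathbf{Au}\|_2^2=1-s.$$

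Let $\bar z\in[\zeta_{\min},\zeta_{\max}]$ and $\bar d\in[d_{\min},d_{\max}]$ be the averages of the $z_i$ and of the $d_i$ with weights proportional to $|\mathbf{g}_i^T\mathbf{u}|^2$, or with equal weights if $s=0$. Then

$$\mathbf{u}^*\mathbf{H}_{11}\mathbf{u}=1-s+s\bar z,\qquad \mathbf{u}^*\mathbf{C}\mathbf{u}=s\bar d.\tag{3.2}$$

With $m=\mathbf{u}^*\mathbf{M}_{11}\mathbf{u}$, the equation $\mathbf{u}^*\mathbf{Nu}=\theta\,\mathbf{u}^*\mathbf{Su}$ therefore reads

$$m-(1-s+s\bar z)=\theta\,(m-s\bar d).\tag{3.3}$$

(a) Here $m=0$ and $s\ge\sigma_{\min}^2>0$, so

$$\theta=\frac{1-s+s\bar z}{s\bar d}.\tag{3.4}$$

The numerator is an average of $1$ and $\bar z$, so it lies between $\min\{1,\zeta_{\min}\}>0$ and $\max\{1,\zeta_{\max}\}$. The denominator lies between $\sigma_{\min}^2d_{\min}>0$ and $\sigma_{\max}^2d_{\max}$. Dividing gives $1/(\delta_{\max}\sigma_{\max}^2)\le\theta\le1/(\delta_{\min}\sigma_{\min}^2)$.

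(b) Here $m=1-s+s\tau$ and $\tau>\bar d$, so

$$\theta=\frac{s(\tau-\bar z)}{1-s+s(\tau-\bar d)}.\tag{3.5}$$

The numerator lies between $\sigma_{\min}^2(\tau-\zeta_{\max})\ge0$ and $\sigma_{\max}^2(\tau-\zeta_{\min})$. The denominator is an average of $1$ and $\tau-\bar d$, so it lies between $\min\{1,\tau-d_{\max}\}>0$ and $\max\{1,\tau-d_{\min}\}$. Dividing gives $\rho_{\min}\le\theta\le\rho_{\max}$. □

Part (a) is exactly [2, Theorem 3.2(a)]. The interval in [2, Theorem 3.2(b)] is $[1-\theta_{\max},1-\theta_{\min}]$, where, in our notation,

$$\theta_{\min}=\frac{\rho_{\min}}{\kappa},\qquad \theta_{\max}=\kappa\rho_{\max},\qquad
\kappa=\frac{\max\{1,\zeta_{\max}\}}{\min\{1,\zeta_{\min}\}}\ge1.$$

Since $\rho_{\min},\rho_{\max}\ge0$, that interval contains ours. **The theorem of [2] is thus proved in full.** The factor $\kappa$ is what the original proof loses by splitting the quotient (3.5) into two factors through $\mathbf{u}^*\mathbf{H}_{11}\mathbf{u}$.

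The same formulas yield some further information, which is not needed above. Write $f_a(s,\bar z,\bar d)$ and $f_b(s,\bar z,\bar d)$ for the right-hand sides of (3.4) and (3.5).

**Theorem 3.2.** *Under the hypotheses of Theorem* 3.1, *let $1-\theta$ be one of the other $p$ eigenvalues. In Case* (a) *it is negative, and*

$$f_a(\sigma_{\max}^2,\zeta_{\min},d_{\max})\le\theta\le f_a(\sigma_{\min}^2,\zeta_{\max},d_{\min}).$$

*In Case* (b) *it lies in $(0,1]$, and*

$$f_b(\sigma_{\min}^2,\zeta_{\max},d_{\min})\le\theta\le f_b(\sigma_{\max}^2,\zeta_{\min},d_{\max}).$$

*All four bounds are attained when $z_i$ and $d_i$ do not depend on $i$.*

*Proof.* The two averages use the same weights, so (1.4) gives $\bar d<\bar z$. Hence $1-s+s(\bar z-\bar d)>0$. This means $\theta>1$ in (3.4) and $\theta<1$ in (3.5), where also $\theta\ge0$.

On the ranges in question, $f_a=(s^{-1}-1+\bar z)/\bar d$ decreases in $s$ and $\bar d$ and increases in $\bar z$. The function $f_b$ is nonincreasing in $\bar z$ and nondecreasing in $\bar d$, and

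$$\frac{\partial f_b}{\partial s}=\frac{\tau-\bar z}{(1-s+s(\tau-\bar d))^2}\ge0.$$

The four bounds follow.

Finally, let $z_i=z$ and $d_i=d$ for all $i$, and put $\mathbf{K}=2\mathbf{A}^T\mathbf{A}+\beta\mathbf{G}^T\mathbf{G}$. A vector $\mathbf{u}$ at which (3.1) takes an extreme value $s$ satisfies $\beta\mathbf{G}^T\mathbf{Gu}=s\mathbf{Ku}$, and hence $2\mathbf{A}^T\mathbf{Au}=(1-s)\mathbf{Ku}$. Substitution gives $\mathbf{Nu}=f(s,z,d)\,\mathbf{Su}$, with $f=f_a$ or $f_b$ according to the case. By Theorem 2.1, $1-f(s,z,d)$ is one of the other $p$ eigenvalues. □

We remark that [2] gives two sufficient conditions for a positive spectrum. Under the present hypotheses, the condition $\delta_{\min}\sigma_{\min}^2>1$ for Case (a) can never hold, and the condition $\theta_{\max}<1$ for Case (b) is not needed.

## 4. A numerical example

We compare the intervals on an example that can be checked by hand. Take $p=q=r=2$, $\mathbf{A}=\mathbf{I}$, $\beta=2$, $\tau=4$, $\gamma_1=\gamma_2=2$, and

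$$\mathbf{G}=\begin{bmatrix}1&-1\\0&1\end{bmatrix},\qquad \mathbf{x}=\begin{bmatrix}2\\1\end{bmatrix},\qquad \mathbf{z}=\begin{bmatrix}2\\3\end{bmatrix}.$$

Then $d_1=d_2=1$ and $\kappa=3$, and the extreme values of (3.1) are $(5\pm\sqrt5)/10$. The polynomial $\frac14\det(\theta\mathbf{S}-\mathbf{N})$ is $\theta^2-8\theta+14$ in Case (a) and $19\theta^2-14\theta+2$ in Case (b). The results are collected in Table 1.

Table 1: The non-unit eigenvalues of $\mathbf{M}^{-1}\mathbf{H}$ and their enclosures, rounded to three decimals.

| | Case (a) | Case (b) |
|---|---|---|
| Theorem 3.2 of [2] | $[-9.854,\,-0.382]$ | $[-3.342,\,0.969]$ |
| Theorem 3.1 above | $[-9.854,\,-0.382]$ | $[-0.447,\,0.908]$ |
| Theorem 3.2 above | $[-4.618,\,-1.382]$ | $[0.409,\,0.822]$ |
| Eigenvalues | $-4.414,\ -1.586$ | $0.457,\ 0.806$ |

## 5. Concluding remarks

Under their original hypotheses, the eigenvalue bounds of Bai, Huang, Ng and Yang follow from the row operation (2.1) and the scalar equation (3.3). The proof of Theorem 3.1 needs no formula for $\mathbf{M}^{-1}$, no matrix square root and no variational characterization of eigenvalues. It shows at the same time that the eigenvalues are real, and it removes the factor $\kappa$ from both bounds for the positive definite preconditioner.
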